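# Noise Tolerance of Semantic Concentration in Normalized Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-supervised learning (SSL) can concentrate a category by aligning samples from different images, but some of the aligned pairs then join different categories. We ask how many such false pairs the normalized alignment–diversity objective of Wen et al. can tolerate. Let $\varepsilon$ be the weight of false pairs, $\lambda$ the intra-class spectral gap, and $\alpha\ge\lambda$ the diversity weight. For $K$ balanced categories, the downstream error is $O(\varepsilon/\lambda)$ in dimensions $K/2<d\le K$, and in all dimensions $d\ge K$ if the features are unconstrained. We show that this rate fails for unit-norm features as soon as $d=K+1$. For every $d>K$ and small $\lambda/\alpha$, the worst-case error of a global minimizer is $(\varepsilon/\alpha)^{\Theta(\sqrt{\lambda/\alpha})}$, up to constant factors. The tolerable noise therefore falls from order $\lambda$ to $\alpha\exp(-\Theta(\sqrt{\alpha/\lambda}))$. The lower bound holds against every classifier. The upper bound is attained by a linear one, and covers approximate minimizers and Lipschitz constraints.

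## 1 Introduction

A self-supervised representation should spread out over its embedding space while keeping each category recognizable. Wen et al. [1] observe that dense SSL can lose the second property, a phenomenon they call *over-dispersion*. They analyze it through an alignment–diversity objective on unit-norm, Lipschitz features. Their remedy is to align samples across images, using pseudo labels that are unavoidably noisy.

However, their error bound does not model this noise, and it requires $K/2\le d\le K$. In practice $d$ is often much larger than $K$: they probe 384-dimensional features for 27 categories. This raises a question. **How many false positive pairs can the normalized objective tolerate when $d>K$?**

The spectral theory of SSL [2], [3] suggests the answer $\varepsilon\approx\lambda$, regardless of surplus dimensions. That theory omits normalization, and we find that normalization changes the answer exponentially. The contributions are as follows.

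- **Lower bound.** For every $d>K$, exponentially little noise can give samples of different categories identical optimal features. The error can approach $(1-1/K)(1-K/d)$ on data where unnormalized features have exponentially small error.
- **Upper bound.** A linear probe always has error at most $\Gamma'(\varepsilon/\alpha)^{\sqrt{\lambda/\alpha}/\Gamma'}$, where $\Gamma'$ does not depend on the number of samples. This matches the lower bound up to constants.
- **Technique.** Minimizers on the sphere are not Laplacian eigenvectors. We study them through folds, contractions and rotations of one category at a time, all of which preserve the Lipschitz constraints.

## 2 Prior Art

### 2.1 Guarantees for Unnormalized Features

HaoChen et al. [2] identify minimizers of the spectral contrastive loss with graph eigenvectors and obtain errors linear in the labeling noise. HaoChen and Ma [3] prove a bound of order $\varepsilon/\lambda$ at $d=K$ for the unnormalized version of our loss. Other losses have similar spectral descriptions [4]. Saunshi et al. [5] show that loss-based guarantees can be vacuous when augmentations are nearly disjoint. Our lower bound is of a different kind, because the spectral guarantee is very strong on our instances.

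### 2.2 Guarantees for Normalized Features

Following the alignment–uniformity view [6], the analyses in [1], [7]–[10] control downstream performance through alignment error, intra-class variance or class radius. In particular, [8] treats graph connectivity and [9] treats labeling error. These bounds are informative when each category is tightly clustered. Theorem 2 below also covers categories that remain dispersed at the optimum. To our knowledge, neither this rate nor the exponential gap between normalized and unnormalized features was known.

### 2.3 Related Proof Techniques

Our lower bound uses the spectral optimality certificate for low-rank correlation matrices [11]. It is motivated by the exponential decay of bound states [12]. The upper bound adapts four classical ideas: the absolute-value argument for Perron vectors, conformal variations on the sphere [13], Moser's use of negative powers [14], and the second variation of the frame potential [15].

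## 3 Noise Tolerance of Normalized SSL

### 3.1 Intuitive Comprehension

This subsection is heuristic and is not used in the proofs. Without normalization, $K$ coordinates encode the category indicators, and further coordinates are added without disturbing them. With normalization, each sample has a fixed budget. Whatever it spends on surplus dimensions is taken from its category coordinate.

The multipliers of the norm constraints turn the equation for that coordinate into a Schrödinger equation with a barrier of height up to about $\alpha$. A graph with gap $\lambda$ can have effective length $\lambda^{-1/2}$. Across this length the category coordinate can decay to $\exp(-\sqrt{\alpha/\lambda})$, and noise of the same size can cancel it.

### 3.2 Problem Formulation

**Notations.** Samples $x_1,\dots,x_N$ have probabilities $p_i>0$ and labels $y_i\in[K]$, with $K\ge2$. Category $k$ has index set $V_k$ and mass $\pi_k$. Positive pairs have weights $w_{ij}=w_{ji}\ge0$. We write $|\cdot|$ for the Euclidean norm and $t_+=\max(t,0)$. For features $Z=(z_i)$ in $\mathbb R^d$, put
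$$C_k=\sum_{i\in V_k}p_iz_iz_i^\top,\qquad C=\sum_kC_k .$$
We study the problem
$$
\begin{aligned}
\text{(OP1)}\qquad\min_Z\ \ &\mathcal L(Z)=\frac12\sum_{i,j}w_{ij}|z_i-z_j|^2+\frac\alpha2\Big\|C-\frac1dI\Big\|_F^2\\
\text{s.t.}\ \ &|z_i|=1,\qquad |z_i-z_j|\le\phi_f|x_i-x_j| .
\end{aligned}
$$
For $p_i=1/N$ and $w_{ij}=\hat w_{ij}/N^2$, this is the problem of [1] with the feature radius scaled to one. Cross-image positives enter through $w$. A *$\delta$-minimizer* is a feasible $Z$ whose loss is within $\delta$ of the minimum.

Let $\mathcal E_{\rm lin}(Z)$ be the least error probability of a classifier $z\mapsto\arg\max_k(\langle W_k,z\rangle+b_k)$. Let $\mathcal E_{\rm any}(Z)\le\mathcal E_{\rm lin}(Z)$ be the least error of an arbitrary map $\mathbb R^d\to[K]$. For a scalar or vector function $g$ on $V_k$, write
$$\|g\|_k^2=\sum_{i\in V_k}p_i|g_i|^2,\qquad \mathcal D_k(g)=\frac12\sum_{i,j\in V_k}w_{ij}|g_i-g_j|^2 .$$

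**Assumption 1 (Separated inputs).** $\phi_f|x_i-x_j|\ge2$ whenever $y_i\ne y_j$.

**Assumption 2 (Intra-class connectivity).** For some $\lambda>0$, we have $\mathcal D_k(g)\ge\lambda\min_a\|g-a\|_k^2$ for all $k$ and $g$, where $a$ ranges over constants.

**Assumption 3 (False pairs).** $\sum_{y_i\ne y_j}w_{ij}\le\varepsilon$.

**Remark 1.** Some separation is necessary, since identical inputs cannot be told apart. Constraints within a category are arbitrary. The problem without Lipschitz constraints is included, by taking all inputs far apart.

### 3.3 Theoretical Analysis

Proofs are in Appendix A. We begin with two regimes in which the error is linear in the noise. Part (b) follows the argument of [2].

**Proposition 1.** *Let Assumptions 1–3 hold with $\lambda\le\alpha$.*

*(a) If all $\pi_k=1/K$ and $K/2<d\le K$, every $\delta$-minimizer has $\mathcal E_{\rm lin}=O_K((\varepsilon+\delta)/\lambda)$.*

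*(b) If $d\ge K$ and the constraints of (OP1) are removed, every minimizer has $\mathcal E_{\rm lin}\le2\varepsilon/\min(\lambda,\alpha/d)$.*

Normalization and one surplus dimension together destroy this rate.

**Theorem 1 (Lower bound).** *Let $d>K$ and $0<\eta<1$. There is $\Gamma=\Gamma(K,d,\eta)$ such that the following holds whenever $0<\lambda\le\alpha/\Gamma$ and $0<\varepsilon\le\alpha$. Some instance with balanced categories satisfies Assumptions 1–3, has a unique minimizer $Z^*$ up to an orthogonal map, and has*
$$\mathcal E_{\rm any}(Z^*)\ \ge\ (1-\eta)\Big(1-\frac1K\Big)\Big(1-\frac Kd\Big)\Big(\frac\varepsilon\alpha\Big)^{\Gamma\sqrt{\lambda/\alpha}} .$$
*The Lipschitz constraints of this instance are vacuous, and one may take $p_i=1/N$.*

Conversely, no instance is substantially worse.

**Theorem 2 (Upper bound).** *Suppose $\pi_k+\pi_l>1/d$ for all $k\neq l$. There is $\Gamma'$, depending only on $d$ and $(\pi_k)$, such that under Assumptions 1–3 with $\lambda\le\alpha$, every $\delta$-minimizer satisfies*
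$$\mathcal E_{\rm lin}(Z)\ \le\ \Gamma'\Big(\frac{\varepsilon+\delta}\alpha\Big)^{\sqrt{\lambda/\alpha}\,/\,\Gamma'} .$$

Solving the two bounds for $\varepsilon$ answers our question.

**Corollary 1.** *Fix $d>K$, balanced categories, and a target error $0<e_0<(1-1/K)(1-K/d)$. As $\lambda/\alpha\to0$, the supremum of the noise levels that guarantee error at most $e_0$ for all minimizers is*
$$\alpha\exp\big(-\Theta(\sqrt{\alpha/\lambda})\big).$$
*This holds for both $\mathcal E_{\rm lin}$ and $\mathcal E_{\rm any}$.*

**Remark 2 (Role of normalization).** Take $K=27$, $d=384$ and $\varepsilon=\alpha e^{-a\sqrt{\alpha/\lambda}}$ with a small constant $a$. For small $\lambda/\alpha$, Theorem 1 gives error above $89\%$ for every classifier. On the same data, Proposition 1(b) gives exponentially small error without normalization.

**Remark 3 (Role of dimension).** Wen et al. suggest that an overly large embedding space may be harmful. For noise tolerance, the change occurs exactly between $d=K$ and $d=K+1$.

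**Remark 4 (Connectivity versus purity).** Both bounds depend only on $\sqrt{\lambda/\alpha}\,\log(\alpha/\varepsilon)$ when $\delta=0$. In these bounds, quadrupling the connectivity is worth as much as squaring the relative noise $\varepsilon/\alpha$.

**Remark 5 (Role of optimization error).** Deleting the false pairs from the instance of Theorem 1 leaves a noiseless instance for which $Z^*$ is a $2\varepsilon$-minimizer. So the dependence on $\delta$ in Theorem 2 is sharp in the same sense.

## 4 Conclusion & Future Work

We determined how the worst-case error of the normalized alignment–diversity objective depends on false pairs, up to constants in the prefactor and the exponent. Once the dimension exceeds the number of categories, its noise tolerance is exponentially smaller than spectral theory predicts.

The results have three limitations. The constant $\Gamma'$ comes from a proof by contradiction and is not explicit. The lower bound uses tuned real-valued weights, so it does not describe typical data. Finally, we analyze the objective (OP1), rather than the full training procedure of [1]. The sharp dependence on $d$ and the effect of random noise remain open.

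## Appendix A: Detailed Proofs

Put $G(Z)_{ij}=\sqrt{p_ip_j}\langle z_i,z_j\rangle$, so that $\|G(Z)\|_F=\|C\|_F$. We use the Eckart–Young theorem in the following form. The nearest positive semidefinite matrices of rank at most $d$ to a symmetric matrix are obtained by keeping its $d$ largest eigenvalues, truncated at zero. The nearest matrix is unique if the $d$-th and $(d+1)$-th eigenvalues differ.

### A.1 Proof of Proposition 1

**(a)** Since $K\ge d$, there are $K$ unit vectors with average second moment $I/d$ [15]. Sending each category to one of them is feasible and has loss at most $2\varepsilon$.

Let $t=(2\varepsilon+\delta)/\lambda$, and let $\mu_k$ be the category means of a $\delta$-minimizer. Then
$$\sum_ip_i|z_i-\mu_{y_i}|^2\le t,\qquad\|C-I/d\|_F\le\sqrt{2t},\qquad|\mu_k|^2\ge1-Kt .$$
From $\mu_k\mu_k^\top+\mu_l\mu_l^\top\preceq KC$ we get $|\mu_k+\mu_l|^2\le2K(1/d+\sqrt{2t})$. If $t$ is below a constant depending on $K$, the parallelogram law gives $|\mu_k-\mu_l|^2\ge2-K/d>0$. By Markov's inequality, the nearest-mean classifier then has error at most $4t/(2-K/d)$. For larger $t$ the claim is trivial.

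**(b)** Let $\Delta$ be the symmetric matrix whose quadratic form at $(\sqrt{p_i}g_i)$ is $\frac12\sum w_{ij}(g_i-g_j)^2$. Up to a constant,
$$\mathcal L=\tfrac\alpha2\|G(Z)-(I/d-\Delta/\alpha)\|_F^2 .$$
By Assumption 2, at most $K\le d$ eigenvalues of $\Delta$ are below $\lambda$. Hence the range of an optimal $G(Z)$ contains every eigenvector with eigenvalue below $\lambda'=\min(\lambda,\alpha/d)$.

The category indicators have total energy at most $\varepsilon$. Regressing them on the features therefore leaves mean squared residual at most $\varepsilon/\lambda'$. A misclassified sample has squared residual at least $1/2$. ∎

### A.2 Proof of Theorem 1

We first construct a matrix with prescribed leading eigenvectors, and then read the data off it. Implied constants depend only on $K,d,\eta$.

Let $L\ge10$ be an integer chosen later, and set
$$q=1-1/L,\qquad m=d-K+1,\qquad\ell=\lceil\log_2(16K\alpha/\varepsilon)\rceil .$$
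Let $n>\max(\ell,L)$ be sufficiently large.

**Step 1: one path.** Let $B$ be the adjacency matrix of the path $1,\dots,n$, modified by $B_{11}=1/q$ and $B_{nn}=q$. The unit vector $\varphi$ with $\varphi_j\propto q^j$ is a positive eigenvector. So $\Lambda=q+1/q<2.02$ is the simple top eigenvalue of $B$. On indices $0,\dots,n$, define
$$T(t)=\begin{pmatrix}b&(e_1+te_\ell)^\top\\ e_1+te_\ell&B\end{pmatrix}.$$
Put $\psi_j=2^{\ell-j}-2^{j-\ell}$ for $1\le j\le\ell$ and $\psi_j=0$ for $j\ge\ell$. Set
$$\psi_0=\Big(\frac52-\frac1q\Big)\psi_1-\psi_2,\qquad b=\frac52-\frac{\psi_1}{\psi_0},\qquad\xi=\frac{\psi_{\ell-1}}{\psi_0}.$$
Checking each row gives $T(-\xi)\psi=\frac52\psi$. Since $\psi_0\ge\frac89\psi_1\ge\frac5{12}2^\ell$, we have
$$0<b<\tfrac52,\qquad 0<\xi\le4\cdot2^{-\ell},\qquad K\xi\le\tfrac14 .$$

By interlacing, the second eigenvalue of $T(t)$ is at most $\Lambda$. For $t\ge0$ it is strictly smaller. Indeed, suppose $(x_0,x)$ solves the eigenvalue equation at $\Lambda$. Pairing the last $n$ rows with $\varphi$ gives $x_0=0$. Then $x$ is a multiple of $\varphi$, and row $0$ forces $x=0$.

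Let $(\Lambda^+,\psi^+)$ be the top eigenpair of $T((K-1)\xi)$, with $\psi^+$ positive and of unit norm. Since $\psi_\ell=0$, the Rayleigh quotient of $\psi$ does not depend on $t$. Thus $\Lambda^+\ge5/2$.

**Step 2: the full matrix.** Each category consists of a hub and $m$ arms of length $n$. Let $H(t)$ be the matrix on this star with entry $b$ at the hub, a copy of $B$ on each arm, and coupling $(e_1+te_\ell)/\sqrt m$ between the hub and each arm. Splitting into vectors that agree across arms and vectors that sum to zero across arms gives
$$H(t)\cong T(t)\oplus B^{\oplus(m-1)} .$$
With the $K\times K$ projector $\Pi=\frac1K\mathbf 1\mathbf 1^\top$, define
$$A=\Pi\otimes\big(H((K-1)\xi)+K\xi I\big)+(I-\Pi)\otimes H(-\xi).$$
Its diagonal blocks are $H(0)+\xi I$. Its off-diagonal blocks are $\xi(H(1)-H(0)+I)$, of operator norm at most $2\xi$. So $A$ is entrywise nonnegative. Also $\|A\|_{\rm op}\le4$.

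By Step 1, the $d$ largest eigenvalues of $A$ are as follows.

| Eigenvalue | Multiplicity | Profile along an arm | Dependence on category |
|---|---|---|---|
| $\Lambda^++K\xi$ | $1$ | $\psi^+$ | constant |
| $5/2$ | $K-1$ | $\psi$ | sums to zero |
| $\Lambda+K\xi$ | $d-K$ | $\varphi$ | constant |

All other eigenvalues are strictly below $\Lambda+K\xi$.

**Step 3: the instance.** Let $\sigma=\eta/(24d)$ and $M=sI+\sigma A$, where $s$ makes the top $d$ eigenvalues sum to one. All eigenvalues of $M$ lie within $\eta/(3d)$ of $1/d$. Since $s\ge1/d-4\sigma>0$, the matrix $M$ is entrywise nonnegative. Let $G^*$ be its top-$d$ spectral part, and define
$$p_i=G^*_{ii},\qquad w_{ij}=\alpha\sqrt{p_ip_j}\,M_{ij}.$$
The $p_i$ are positive and sum to one, and the categories are balanced by symmetry. Take the inputs far apart, so that all Lipschitz constraints are vacuous.

For unit-norm features, expanding the loss gives
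$$\mathcal L(Z)=\tfrac\alpha2\|G(Z)-M\|_F^2+\text{const}.$$
The matrix $G^*$ is positive semidefinite with rank $d$ and diagonal $p$. So it equals $G(Z^*)$ for some unit-norm $Z^*$. By Eckart–Young, $Z^*$ is the unique minimizer up to an orthogonal map.

The cross-category part of $A$ has operator norm at most $2K\xi$. Hence the false pairs weigh at most $2K\alpha\sigma\xi<\alpha2^{-\ell}\le\varepsilon$, which is Assumption 3.

**Step 4: connectivity.** Let $x_j=(2/3)^j$. Then $((\Lambda^+I-B)x)_j\ge x_j/3$ for $j<n$, and the last entry is nonnegative. So, entrywise,
$$e_1+(K-1)\xi e_\ell\le12K(\Lambda^+I-B)x .$$
The inverse of $\Lambda^+I-B$ is entrywise nonnegative, and
$$(\psi^+_j)_{j\ge1}=\psi_0^+(\Lambda^+I-B)^{-1}(e_1+(K-1)\xi e_\ell).$$
It follows that $\psi^+_j\le12K(2/3)^j$. Also $\psi_j/\psi_0\le3\cdot2^{-j}$ and $\varphi_j^2\asymp q^{2j}/L$. Therefore the hub has mass $\gtrsim1$, and along each arm
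$$q^{2j}/L\lesssim p_j\lesssim q^{2j}/L+(4/9)^j,\qquad w_{j-1,j}\gtrsim\alpha q^{2j}/L .$$

Let $g$ be a function on the star, with value $g_0$ at the hub. Along an arm, Cauchy–Schwarz gives
$$(g_j-g_0)^2\le\min(j,L)\,q^{-j}\sum_{i\le j}q^i(g_i-g_{i-1})^2 .$$
Since $p_j\min(j,L)\lesssim q^{2j}$, summing over $j$ yields
$$\sum_jp_j(g_j-g_0)^2\lesssim L\sum_iq^{2i}(g_i-g_{i-1})^2\lesssim\frac{L^2}\alpha\sum_iw_{i-1,i}(g_i-g_{i-1})^2 .$$
Summing over arms shows that the gap is at least $c_0\alpha/L^2$, where $c_0=c_0(K,d,\eta)>0$. Choose $L=\lfloor\sqrt{c_0\alpha/\lambda}\rfloor$. For large $\Gamma$ we have $L\ge10$, and Assumption 2 holds.

**Step 5: the error.** Fix an arm and a position $j\ge\ell$, and consider the $K$ corresponding samples, one from each category. Since $\psi_j=0$, every eigenvector in the table takes the same value at all $K$ of them. They therefore have equal masses and identical features, and any classifier errs on at least $K-1$ of them.

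By the last row of the table, for large $n$ the positions $j\ge\ell$ have total mass at least
$$\frac{(1-\eta/3)(d-K)}d\sum_{j\ge\ell}\varphi_j^2\ \ge\ (1-\eta/3)\Big(1-\frac Kd\Big)q^{2\ell}.$$
Finally, $q^{2\ell}\ge e^{-4\ell/L}\ge(1-\eta/3)(\varepsilon/\alpha)^{6/L}$ once $L$ is large. Taking $\Gamma$ large gives the stated bound.

**Step 6: uniform probabilities.** We may take $\eta$ rational. Add an arbitrarily small nonnegative diagonal matrix to the block $T((K-1)\xi)$ of $A$, so that its top eigenvalue is rational and its top eigenvector is proportional to a rational vector. This keeps $A$ nonnegative, preserves the estimates above, and makes every $p_i$ rational.

Now split the samples into copies of equal mass, dividing $w$ proportionally. This only adds zero eigenvalues to $M$. Assumption 2 persists, because functions summing to zero over the copies of sample $i$ have Rayleigh quotient at least $\alpha M_{ii}\ge\alpha/(2d)\ge\lambda$. ∎

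### A.3 Proof of Theorem 2

We show that most of each category projects onto a single ray in an upper spectral subspace of $C$, and that different categories have different rays.

**Reduction.** Rescale so that $\alpha=1$, and put $\zeta=\varepsilon+\delta$. Let $\mathcal L_0$ be the loss with the false pairs deleted. Since $0\le\mathcal L-\mathcal L_0\le2\varepsilon$, the configuration $Z$ is a $2\zeta$-minimizer of
$$\mathcal L_0=\sum_k\mathcal D_k(z)+\tfrac12\|C\|_F^2-\tfrac1{2d}.$$
By Assumption 1, a change of the unit-norm features is feasible whenever no intra-class inner product decreases.

Suppose the theorem fails for some $d$ and $(\pi_k)$. Then for each integer $\nu\ge2$ there is an instance with $\mathcal E_{\rm lin}>\nu\zeta^{\sqrt\lambda/\nu}$. By increasing $\delta$ slightly, we may assume $\zeta>0$. Errors are at most one, so
$$\sqrt\lambda\,\log(1/\zeta)\ge\nu\log\nu. \tag{1}$$
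All asymptotics below are as $\nu\to\infty$, uniformly over samples. We pass to subsequences finitely many times.

**Two scales.** Call a quantity *negligible* if it is $O(\zeta^a)$ for some fixed $a>0$. We write $\mathrm{negl}$ for such a quantity and $\approx$ for a negligible difference. Call a positive quantity *moderate* if it is at least $\zeta^{o(1)}$. Every nonnegative sequence is negligible or moderate along a subsequence. Negligibility is preserved by sums, roots, and division by moderate quantities. Set
$$\beta=\frac{\min_k\pi_k}{2d},\qquad\gamma=\zeta^{1/\sqrt\nu},\qquad\theta=\tfrac12\sqrt{\beta\lambda},\qquad\omega=\gamma^\theta .$$
By (1), the quantities $\lambda,\gamma,\omega$ are moderate, and $\gamma,\omega\to0$. For large $\nu$ we have $\omega\le\zeta^{\sqrt\lambda/\nu}$. **It therefore suffices to prove $\mathcal E_{\rm lin}=O(\omega)$ along a subsequence.**

We may assume that each gap between consecutive eigenvalues of $C$ is negligible or moderate. Average the eigenvalues within each group joined by negligible gaps. This gives a matrix $\bar C\approx C$ of trace one whose distinct eigenvalues are moderately separated.

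**Two inequalities.** If $g$ vanishes on a subset of $V_k$ of mass at least $b$, then
$$\|g\|_k^2\le\mathcal D_k(g)/(b\lambda). \tag{2}$$
This follows from Assumption 2, since $\min_a\|g-a\|_k^2=\frac1{2\pi_k}\sum_{i,j\in V_k}p_ip_j|g_i-g_j|^2\ge b\|g\|_k^2$.

If $0\le\chi\le1$ and $|f|\le1$, then $|\chi_if_i-\chi_jf_j|\le|\chi_i-\chi_j|+\min(\chi_i,\chi_j)|f_i-f_j|$. Hence
$$\mathcal D_k(\chi f)\le2\mathcal D_k(\chi)+\sum_{\chi_i\chi_j>0}w_{ij}|f_i-f_j|^2. \tag{3}$$

In Lemmas 1–4 the category $k$ is fixed, and all sums run over $V_k$.

**Lemma 1 (Folding).** *There are a unit vector $u$ and an eigenvalue $c$ of $\bar C$ such that, with*
$$h_i=\langle u,z_i\rangle,\qquad S=\sum_{h_i>0}p_iz_iz_i^\top,\qquad s=u^\top Su,$$
*the following hold.*

*(a) $s\ge\beta/2$, $\ \bar Cu\approx cu$, and $Su\approx su$.*

*(b) $s-e^\top Se\ge\frac\beta2(c-e^\top\bar Ce)-\mathrm{negl}$ for every unit vector $e$.*

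*(c) Replacing $z_i$ by $\tilde z_i=2(h_i)_+u-z_i$ on $V_k$ is feasible, does not increase $\mathcal L_0$, and changes $C$ negligibly. Moreover, $\sum_{h_i>0>h_j}w_{ij}|h_ih_j|\approx0$.*

*Proof.* Let $u$ maximize
$$F(u)=2\sum p_i\langle u,z_i\rangle_+^2-\beta u^\top Cu$$
on the unit sphere. A suitably signed top eigenvector of $C_k$ has $F\ge\pi_k/d-\beta\ge\beta$. So $s\ge\beta/2$.

For $u'$ near $u$ we have $F(u')\ge u'^\top(2S-\beta C)u'$, with equality at $u$. Thus $u$ is a local maximizer of this quadratic form on the sphere, and hence a top eigenvector of $2S-\beta C$. In particular,
$$2(Su-su)=\beta a,\qquad\text{where }a=Cu-(u^\top Cu)u .$$

The folded vectors have unit norm. The fold increases $\langle z_i,z_j\rangle$ by $|h_ih_j|-h_ih_j\ge0$, so it is feasible. It changes $C$ by
$$4s\,uu^\top-2(Suu^\top+uu^\top S)=-\beta(au^\top+ua^\top).$$
Hence it lowers $\mathcal L_0$ by exactly
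$$\sum w_{ij}(|h_ih_j|-h_ih_j)+\beta(2-\beta)|a|^2 .$$
This is at most $2\zeta$, so both terms are negligible. This proves (a) and (c), with $c\approx u^\top Cu$. Part (b) holds because $u$ is a top eigenvector of $2S-\beta C$. ∎

**Lemma 2 (Contracting).** *Move the folded features along $C^1$ curves $z_i(\tau)$ on the sphere, with $z_i(0)=\tilde z_i$ and speed at most $\gamma^{-2}$. Suppose that no intra-class inner product decreases. Then at some time $\tau$ we have $z_i(\tau)\approx\tilde z_i$ and, for any fixed symmetric $C'\approx C$,*
$$\sum w_{ij}\frac d{d\tau}\langle z_i,z_j\rangle\le\sum p_i\frac d{d\tau}\big(z_i^\top C'z_i\big)+\mathrm{negl}.$$

*Proof.* The motion is feasible and starts at a $2\zeta$-minimizer. By the mean value theorem, $\frac d{d\tau}\mathcal L_0\ge-2\sqrt\zeta$ at some $\tau\in[0,\sqrt\zeta]$. This derivative equals
$$-\sum w_{ij}\frac d{d\tau}\langle z_i,z_j\rangle+\langle C(\tau),\dot C(\tau)\rangle .$$
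The speed bound gives $z_i(\tau)\approx\tilde z_i$, $\ C(\tau)\approx C'$, and $\|\dot C\|_F\le2\gamma^{-2}$. ∎

Put $\kappa=c-\lambda_{\min}(\bar C)\in[0,1]$ and $\bar\kappa=\kappa+\lambda$. The next lemma produces the exponent $\sqrt\lambda$. Its factor $\bar\kappa$ is needed in Lemma 5.

**Lemma 3 (Margin).** *There is $\chi:V_k\to[0,1]$, supported on $\{h_i\ge\gamma\}$, with*
$$\mathcal D_k(\chi)=O(\lambda\bar\kappa\omega),\qquad\|1-\chi\|_k^2=O(\bar\kappa\omega).$$
*If $\kappa=o(\lambda)$, then also $C_k=\pi_kuu^\top+o(1)$.*

*Proof.* Write $a_i=\langle u,z_i(\tau)\rangle$ and
$$\rho_i=(a_i+\gamma)^{-1-\theta},\qquad g_i=(a_i+\gamma)^{-\theta/2}.$$
Use the motion $\dot z_i=\rho_i(u-a_iz_i)$. Each $a_i$ is nondecreasing and starts at $|h_i|$. Moreover,
$$\frac d{d\tau}\langle z_i,z_j\rangle=(a_i-a_j)(\rho_j-\rho_i)+\tfrac12(a_i\rho_i+a_j\rho_j)|z_i-z_j|^2,$$
and both terms are nonnegative. By Lemma 1(a),
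$$\frac d{d\tau}z_i^\top\bar Cz_i\approx2a_i\rho_i(c-z_i^\top\bar Cz_i)\le2\kappa g_i^2 .$$
From now on, evaluate $a,\rho,g$ at the time given by Lemma 2. Then
$$\sum w_{ij}\Big[(a_i-a_j)(\rho_j-\rho_i)+\tfrac12(a_i\rho_i+a_j\rho_j)|z_i(\tau)-z_j(\tau)|^2\Big]\le2\kappa\|g\|_k^2+\mathrm{negl}. \tag{4}$$

As functions of $a$, we have $(g')^2\le-\frac{\theta^2}4\rho'$. Cauchy–Schwarz gives $(g_i-g_j)^2\le\frac{\theta^2}4(a_i-a_j)(\rho_j-\rho_i)$. So (4) implies
$$\mathcal D_k(g)\le\tfrac1{16}\beta\lambda\kappa\|g\|_k^2+\mathrm{negl}.$$
Since $s\ge\beta/2$, the set $U=\{h_i\ge\sqrt\beta/2\}$ has mass at least $\beta/4$. On $U$ we have $g\le g_0:=2/\sqrt\beta$. Applying (2) to $(g-g_0)_+$ gives $\|g\|_k\le g_0+\frac12\|g\|_k+o(1)$. Therefore
$$\|g\|_k=O(1),\qquad\mathcal D_k(g)=O(\lambda\bar\kappa).$$

Let $g_*=(3\gamma)^{-\theta/2}$, so that $g_*^{-2}=O(\omega)$. Define
$$\chi^0=\min\{1,(2-2g/g_*)_+\},\qquad\chi=\chi^0\,\mathbb 1[h>0].$$
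Then $\mathcal D_k(\chi^0)=O(\lambda\bar\kappa\omega)$. If $\chi^0_i>0$, then $a_i>2\gamma$, and so $|h_i|\ge\gamma$.

Passing from $\chi^0$ to $\chi$ can increase the energy only on edges with $h_i\ge\gamma$ and $h_j\le-\gamma$. These have negligible total weight by Lemma 1(c). Finally, $\chi=1$ on $U$ for large $\nu$, so (2) bounds $\|1-\chi\|_k^2$.

Now let $\kappa=o(\lambda)$. On the support of $\chi$ we have $a_i\rho_i\ge1/3$. Thus (3) and (4) give $\mathcal D_k(\chi z(\tau))=o(\lambda)$, and $\chi z(\tau)$ is within $o(1)$ of a constant in $\|\cdot\|_k$. On that support, $z_i(\tau)\approx(2uu^\top-I)z_i$. Hence $\|z-\mu\|_k=o(1)$ for some unit vector $\mu$. Then
$$su\approx Su=\Big(\sum p_i(h_i)_+\Big)\mu+o(1),$$
so $\mu=u+o(1)$, which proves the last claim. ∎

**Lemma 4 (Rays).** *Let $P$ be the spectral projector of $\bar C$ onto eigenvalues at least $c$. There are a unit vector $v$ with $\bar Cv=cv$, and a set $R\subseteq V_k$ missing mass $O(\bar\kappa\omega)$, such that*
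$$Pz_i\approx r_iv\quad\text{with } r_i\ge\gamma\quad\text{for all } i\in R .$$
*Moreover, $|u-v|=O(\bar\kappa\omega)$.*

*Proof.* Distinct eigenvalues of $\bar C$ are moderately separated, so $u$ is negligibly close to its $c$-eigenspace. After conjugating $\bar C$ by a rotation $\approx I$, we may assume in this proof that $\bar Cu=cu$. Undoing the rotation changes $P$ and $v$ only negligibly.

Put $r_i=|P\tilde z_i|\ge|h_i|$. When $r_i>0$, put $q_i=P\tilde z_i/r_i$ and move it by
$$\dot q_i=u-b_iq_i,\qquad b_i=\langle u,q_i\rangle .$$
Keep $r_i$ and $(I-P)\tilde z_i$ fixed. Then $b_i\ge|h_i|$ at all times, and
$$\frac d{d\tau}\langle z_i,z_j\rangle=\tfrac12r_ir_j(b_i+b_j)|q_i-q_j|^2\ge0 .$$
At the time given by Lemma 2,
$$\tfrac12\sum w_{ij}r_ir_j(b_i+b_j)|q_i-q_j|^2+2\sum p_ir_i^2b_i\,q_i^\top(\bar C-cI)q_i\le\mathrm{negl}.$$
All summands are nonnegative, and $r_i,b_i\ge\gamma$ on the support of $\chi$. So there is a negligible $t>0$ with
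$$\sum_{\chi_i\chi_j>0}w_{ij}|q_i-q_j|^2+\sum_{\chi_i>0}p_i\,q_i^\top(\bar C-cI)q_i\le t^3. \tag{5}$$

Let $\bar q$ be a coordinatewise $p$-weighted median of the $q_i$ on the support of $\chi$. For each coordinate $m$ and each sign, let
$$f_i=\min\{1,(\pm(q_i-\bar q)_m)_+/t\}$$
on that support, and $f_i=0$ elsewhere. Then $\chi f$ vanishes on at least half the mass of $V_k$. By (2), (3) and (5), we have $\|\chi f\|_k^2=O(\bar\kappa\omega)$. Consequently
$$R=\{i:\chi_i\ge1/2,\ |q_i-\bar q|_\infty\le t\}$$
misses mass $O(\bar\kappa\omega)$.

By (5), some $i\in R$ has $q_i^\top(\bar C-cI)q_i\approx0$. Since $q_i$ lies in the range of $P$, both $q_i$ and $\bar q$ are negligibly close to a unit $c$-eigenvector $v'$. On $R$, the fold is the orthogonal map $2uu^\top-I$, which commutes with $\bar C$. So $v=(2uu^\top-I)v'$ satisfies the first claim. Finally,
$$su\approx PSu=\sum p_i(h_i)_+Pz_i=s'v+O(\bar\kappa\omega)$$
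for some $s'>0$. As $s\ge\beta/2$, this gives $|u-v|=O(\bar\kappa\omega)$. ∎

We now restore the category subscripts.

**Lemma 5 (Distinct rays).** *If $k\ne l$ and $c_k=c_l$, then $|v_k-v_l|$ is moderate along a subsequence.*

*Proof.* The two categories have the same $c$ and $\kappa$. By Lemma 4, it suffices to show $|u_k-u_l|\gtrsim\sqrt{\bar\kappa}$. Along a subsequence, one of two cases holds.

*Case 1: $\kappa=o(\lambda)$.* By Lemma 3,
$$1/d\ge\lambda_{\min}(\bar C)=u_k^\top Cu_k-o(1)\ge\pi_k+\pi_l\langle u_k,u_l\rangle^2-o(1).$$
Since $\pi_k+\pi_l>1/d$, the distance $|u_k-u_l|$ is bounded away from zero.

*Case 2: $\lambda=O(\kappa)$.* Here $\kappa$ is moderate, and Lemma 3 gives $C_j=S_j+o(\kappa)$ for $j=k,l$.

Rotate these two categories by $e^{\tau\Omega_j}$, where each $\Omega_j$ is skew-symmetric with norm $O(1/\kappa)$. This is feasible and preserves the alignment term of $\mathcal L_0$. So $J(\tau)=\frac12\|C(\tau)\|_F^2$ satisfies $J(\tau)\ge J(0)-2\zeta$. Taylor expansion at $\tau=\pm\zeta^{1/3}$ gives
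$$J'(0)=\sum_j\langle C,[\Omega_j,C_j]\rangle\approx0, \tag{6}$$
$$J''(0)=\Big\|\sum_j[\Omega_j,C_j]\Big\|_F^2-\sum_j\big\langle[\Omega_j,C],[\Omega_j,C_j]\big\rangle\ge-\mathrm{negl}. \tag{7}$$
Taking $\Omega_j=[C_j,C]$ in (6) shows that $[C_j,C]\approx0$.

Let $Q$ project onto the bottom eigenspace of $\bar C$. Moderate separation of the eigenvalues gives $Qu_j\approx0$ and $(I-Q)C_jQ\approx0$. Hence $(I-Q)S_jQ=o(\kappa)$. By Lemma 1(b), the operator $A_j=Q(s_jI-S_j)Q$ satisfies
$$\tfrac13\beta\kappa I\preceq A_j\preceq I$$
on the range of $Q$. Fix a unit vector $e$ in this range, and set
$$e_k=e,\quad e_l=-e,\qquad a_j=A_j^{-1}e_j,\qquad\Omega_j=a_ju_j^\top-u_ja_j^\top .$$
Then $m_j:=\langle a_j,e_j\rangle\ge\max\{1,\frac13\beta\kappa|a_j|^2\}$. Using Lemma 1(a) and $(s_jI-S_j)a_j=e_j+o(\kappa|a_j|)$, we obtain
$$[\Omega_j,C_j]=e_ju_j^\top+u_je_j^\top+o(\kappa|a_j|),\qquad[\Omega_j,C]\approx\kappa(a_ju_j^\top+u_ja_j^\top).$$
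Substitute these into (7). Since $\kappa^2|a_j|^2=O(\kappa m_j)$,
$$-\mathrm{negl}\le8|u_k-u_l|^2-(2-o(1))\,\kappa\,(m_k+m_l).$$
Thus $|u_k-u_l|^2\ge\kappa/4\gtrsim\bar\kappa$ for large $\nu$. ∎

**Completing the proof.** Pass to a subsequence on which the order of the $c_k$ is fixed and Lemma 5 holds for all tied pairs. Let $n_k<d$ be the number of distinct eigenvalues of $\bar C$ above $c_k$. Use the linear classifier with
$$W_k=(\gamma/2)^{n_k}v_k$$
and no biases. Take $i\in R_l$, and divide all scores by the moderate quantity $(\gamma/2)^{n_l}$. By Lemma 4, the score of category $l$ is $\approx r_i\ge\gamma$. For $k\ne l$ there are three cases.

- If $c_k>c_l$, then $v_k$ lies in the range of $P_l$ and is orthogonal to $v_l$. Its score is negligible.
- If $c_k=c_l$, its score is $\approx r_i(1-\frac12|v_k-v_l|^2)$. By Lemma 5, this is below $r_i$ by a moderate amount.
- If $c_k<c_l$, its score is at most $\gamma/2$.

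For large $\nu$, every sample of $\bigcup_lR_l$ is therefore classified correctly. Since $\bar\kappa_l\le2$, the remaining mass is $O(\omega)$. This contradicts $\mathcal E_{\rm lin}>\nu\omega$ and proves Theorem 2. ∎
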